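\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bb}{\mathbf b}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\deff}{d^*_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}

\title{On Kernel Subsampling and Optimal Spectral Inference:\\
Every Spectral Test Reduces to a Discrete One}
\author{Claude}
\date{Autonomous unpublished manuscript}

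\begin{document}
\maketitle

\begin{abstract}
The cost and the accuracy of a kernel method are governed by the spectrum of its
covariance operator, and fast algorithms probe this spectrum through a small
uniform subsample. In this paper we ask how large the subsample has to be.
We show that every test and every scalar estimate that can be obtained for the
sorted probabilities of a discrete distribution from $m$ draws can also be
obtained for the eigenvalues of any bounded kernel, under any distribution, from
$\wt O(m)$ points. The quantity of interest need not be smooth, additive or even
continuous. Since discrete distributions are a special case, this identifies the
sample complexity of each such problem up to logarithmic factors. The estimator
multiplies the rows of the kernel matrix by random complex weights. Our main
technical result is a variance bound for arbitrary symmetric functions of the
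resulting eigenvalues.
\end{abstract}

\section{Introduction}
Large scale kernel methods work with a small part of the kernel matrix, and the
eigenvalues of the covariance operator decide how small that part can be. The
BLESS algorithm of Rudi, Calandriello, Carratino and Rosasco \cite{bless} is a
clear example. At regularization $\lambda$ it looks at about $1/\lambda$ uniformly
chosen points, whatever the size of the dataset, and keeps a number of columns
proportional to the effective dimension. The same spectral quantity fixes the
learning rate \cite{cdv} and the running time of the resulting solver.

The figure $1/\lambda$ is the number of points needed to approximate the
\emph{operator} at scale $\lambda$. To choose $\lambda$, plan a budget, check a
capacity condition or compare two kernels, one often needs only the answer to a
question about the \emph{eigenvalues}. How many points does a given question take?

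For one kernel this has been studied for decades. With the indicator kernel on a
countable set, the eigenvalues are the probabilities of the symbols, or
\emph{species}, and the kernel matrix records which draws coincide. The answers
are varied and often far below the cost of learning the distribution. With $d$
species, testing uniformity takes order $\sqrt d$ draws \cite{pan,dgpp}, testing
uniformity on an unknown subset takes $d^{2/3}$ \cite{dks}, and estimating the
sorted probabilities takes $d/\log d$ \cite{vv,hjw}. All these methods count
repetitions. For a general kernel there may be no repetitions to count, and the
eigenvectors, which play the role of the species, are unknown.

We make two contributions. First, we introduce CREST (Complex REweighted
SpecTrum), which estimates the mean of \emph{any} bounded statistic of a species
sample of size $m$ from $\wt O(m)$ points, for any bounded kernel and any
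distribution. Second, we deduce that the worst case over kernels of every spectral
testing problem, and of a wide range of estimation problems, is the indicator
kernel, up to logarithmic factors. This holds problem by problem, over arbitrary
sets of spectra. Earlier results on spectral inference concern particular
functionals or smoothness classes, often for particular distributions. We know of
no previous reduction that applies to arbitrary procedures.

\section{Spectral inference with CREST}
We describe the problem and earlier approaches, then give the algorithm and its
guarantee.

\subsection{Spectra and fingerprints}
Let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le1$ and
separable reproducing kernel Hilbert space. For a distribution $\rho$, let
\[
C=\int K_x\otimes K_x\,d\rho(x),\qquad K_x=K(x,\cdot),
\]
and let $\sigma=(\sigma_1\ge\sigma_2\ge\dots)$ be its eigenvalues, so that
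$\sum_j\sigma_j\le1$. We observe only the kernel matrix $\wh K$ of independent
points from $\rho$. If $\rho$ is uniform on a dataset, this is a random principal
submatrix of the full kernel matrix, as in the uniform step of BLESS. A typical
target is $\deff(\lambda)=\sum_j\sigma_j/(\sigma_j+\lambda)$.

The indicator kernel $K(i,j)=\mathbf 1\{i=j\}$ with $\rho(\{j\})=\sigma_j$ realizes
every spectrum of sum one. Up to the order of the draws, its kernel matrix is
determined by the \emph{fingerprint}
\[
\Phi_k=\#\{j:N_j=k\},\qquad k\ge1,
\]
where $N_j$ is the number of occurrences of species $j$. We write $P_{m,\sigma}$
for the law of $\Phi$ when the $N_j\sim\Poi(m\sigma_j)$ are independent. For a
statistic $T$ of the fingerprint we set
\[
\bar T(\sigma)=\E_{\Phi\sim P_{m,\sigma}}\,T(\Phi).
\]
For instance, if $T$ is a test, $\bar T(\sigma)$ is its acceptance probability.
These definitions make sense for the spectrum of any kernel.

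\subsection{Previous algorithms for spectral inference}
{\bf The empirical spectrum \cite{kg,less,bach,sw}.} The eigenvalues of $\wh K/n$
approximate those of $C$ with no assumption on $\rho$. In particular they give
$\deff(\lambda)$ up to constants when $n\gtrsim\lambda^{-1}\log n$. Their bias is
large for smaller eigenvalues, which is where the species problems above live.

\medskip\noindent
{\bf Moment methods \cite{lnw,kv}.} Products of entries of $\wh K$ along cycles
are unbiased for $\tr C^k$. Kong and Valiant \cite{kv} use them to recover a
bounded spectrum from a sublinear sample, when the data are linear images of
vectors with independent coordinates.

\medskip\noindent
{\bf Bias reduction \cite{kol,kl}.} Combining plug-in estimates at several sample
sizes gives optimal rates for classes of smooth functionals of a covariance,
including trace functionals in Gaussian models.

\medskip\noindent
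A reduction to the species problem should not be taken for granted. If one receives
quantum copies of the state $C$ instead of a kernel matrix, spectrum estimation
needs nearly $d^2$ copies \cite{fow}, against $d/\log d$ draws for species.

\subsection{Complex reweighting}
Fix $B>0$ and consider the random weight
\begin{equation}\label{eq:xi}
\xi=\frac2Be^{i\theta},\quad \theta\text{ with density }\frac{1+\cos\theta}{2\pi},
\qquad\text{so that}\quad \E\xi=\frac1B,\quad \E\xi^k=0\ \ (k\ge2).
\end{equation}
Draw $\Poi(B\mu)$ points, give them independent weights $\xi_i$, and let $z$ be the
eigenvalues of $\diag(\xi)\wh K$. The vanishing moments remove every term in which a
point is used twice. As a result $f(z)$ is an unbiased estimate of $f(\mu\sigma)$
for every symmetric entire $f$ of exponential growth (Lemma~\ref{lm:mart}). Now
$\bar T$ is such a function, because the Poisson probabilities
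\[
\pi_k(z)=e^{-z}z^k/k!
\]
are entire. Complex noise is a known device for removing bias \cite{ste}. Averaging
over the weights yields cycle statistics as in \cite{lnw,kv}, and the differential
operators behind the mixed characteristic polynomials of \cite{mss}.

The weights add too much noise for very rare species. CREST therefore treats
those separately, replacing their part of the fingerprint by Poisson variables with
estimated means. This split follows P.~Valiant \cite{pv}. For an integer $L$ and
$\beta\ge1$, let
\[
g_k(l)=\mathbf 1\{l\le L\}\binom lk\beta^{-k}(1-\beta^{-1})^{l-k},\qquad
G_k(z)=\sum_l g_k(l)\pi_l(z),\qquad 1\le k\le L.
\]
Given counts $N=(N_j)$ and $\psi\in\R_+^L$, let $T_\psi(N)$ be the expected value of
$T$ on the following random fingerprint. Delete the species with $N_j\le L$. Keep
each remaining occurrence with probability $1/\beta$. Then, for each $k\le L$, add
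$\Poi(\psi_k)$ new species with $k$ occurrences. Finally set
\begin{equation}\label{eq:fpsi}
f_\psi(z)=\sum_N T_\psi(N)\prod_j\pi_{N_j}(z_j).
\end{equation}
This function is symmetric, and coordinates equal to zero do not affect it.

\begin{algorithm}[t]
\caption{Complex Reweighted Spectrum (CREST)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE statistic $T$, size $m$, accuracy $\eps$, universal constants $c_1,c_2$.
\STATE set $L=\lceil c_1\log(m/\eps)\rceil$, $\beta=4L/\eps$, $\mu=\beta m$,
$B=c_2L^3/\eps^2$
\STATE draw two independent samples of size $\Poi(B\mu)$, with kernel matrices
$\wh K,\wh K'$
\STATE compute $\psi_k=\max\{0,\ \E_{\xi'}\tr G_k(\diag(\xi')\wh K')\}$ for
$k=1,\dots,L$
\STATE draw weights $\xi$ as in \eqref{eq:xi} and compute the eigenvalues $z$ of
$\diag(\xi)\wh K$
\ENSURE $\wh T$, the projection of $\re f_\psi(z)$ onto the unit ball.
\end{algorithmic}
\end{algorithm}

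If the feature space has very large or infinite dimension, Algorithm~\ref{alg} is
preceded by a Gaussian projection that can be carried out on the kernel matrix
(Section~\ref{sec:final}).

\subsection{Theoretical guarantees}
Our main result says that the kernel matrix gives access to the mean of every
statistic of the species experiment, although that experiment is never performed.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ with the following property. Let $m\ge2$,
$\eps\in(0,1/2]$, and let $T$ be any map from fingerprints to the unit ball of a
real Hilbert space. There is an estimator $\wh T$, computed from the kernel matrix of
\[
n\le c\,\frac{m}{\eps^3}\log^4\frac m\eps
\]
independent points, such that for every kernel with $K(x,x)\le1$ and every $\rho$,
\[
\E\,\|\wh T-\bar T(\sigma)\|\le\eps .
\]
\end{theorem}

The bound does not involve the dimension, the gaps between eigenvalues, the
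coherence of the eigenvectors, or any regularity of $T$.

The difficulty lies in the variance. The eigenvalues of $\diag(\xi)\wh K$ are
complex, dependent and unstable. Each has a small error in the natural units, but
there are many of them, and $f_\psi$ can be exponentially large off the real axis.
Our proof does not follow individual eigenvalues. It writes $f_\psi(z)$ as one
coefficient of a determinant whose entries are commuting nilpotent operators. This
determinant is a martingale as the points arrive, and its quadratic variation is
absorbed by slowly shrinking a weighted norm (Theorem~\ref{thm:var}). The only
high-probability event needed is a version, for complex $\lambda$, of the bound on
$\|(C+\lambda I)^{-1/2}(\wh C-C)(C+\lambda I)^{-1/2}\|$ that underlies leverage score
sampling \cite{bless,less}. Table~\ref{tab} compares the scope of the results.

\begin{table}[t]
\centering
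\begin{tabular}{@{}lll@{}}
\toprule
Method & Data & Target\\
\midrule
Empirical spectrum \cite{less,sw} & any bounded kernel & scales above $1/n$\\
Moments \cite{kv} & independent coordinates & moments, spectrum in $\ell_1$\\
Bias reduction \cite{kol} & Gaussian & smooth trace functionals\\
Species methods \cite{pan,dks,vv,hjw} & indicator kernel & problem specific\\
This work & any bounded kernel & any statistic\\
\bottomrule
\end{tabular}
\caption{\footnotesize Scope of the main approaches to spectral inference.}\label{tab}
\end{table}

\section{Optimal testing and estimation with kernels}
We now turn Theorem~\ref{thm:main} into a comparison of sample complexities.

\subsection{Species procedures and kernel procedures}
Let $\mathcal S$ be any set of spectra with $\sum_j\sigma_j=1$, which is the case
whenever $K(x,x)=1$. A \emph{species procedure} sees the kernel matrix of $m$ points
for the indicator kernel, and must succeed with probability $3/4$ for each
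$\sigma\in\mathcal S$. Any algorithm for a label-invariant problem on a finite
alphabet becomes a species procedure after a random relabeling. A \emph{kernel
procedure} sees the kernel matrix of $n$ points, and must succeed with probability
$3/4$ for every $K$ and $\rho$ with $K(x,x)\le1$ and spectrum in $\mathcal S$.
Every kernel procedure is in particular a species procedure.

\subsection{Statistical properties of CREST}
Recall that a metric $D$ has negative type if $e^{-tD}$ is a positive semidefinite
kernel for all $t>0$. Examples are the $\ell_1$, $\ell_2$ and Hellinger distances.

\begin{theorem}\label{thm:equiv}
Let $m\ge2$. There is a universal constant $c$ such that the following hold.
\begin{itemize}
\item[(a)] Let $\theta:\mathcal S\to\mathbb N$ be arbitrary. If a species procedure
finds $\theta(\sigma)$ from $m$ points, a kernel procedure finds it from
$cm\log^4m$ points.
\item[(b)] Let $I(\sigma)\subset\R$ be arbitrary intervals. If a species procedure
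outputs a number in $I(\sigma)$ from $m$ points, a kernel procedure does so from
$cm\log^5m$ points.
\item[(c)] Let $\theta$ take values in a separable metric space of negative type. If
a species procedure estimates $\theta(\sigma)$ within $\eta$ from $m$ points, a kernel
procedure estimates it within $21\eta$ from $cm\log^4m$ points.
\end{itemize}
\end{theorem}

\noindent{\bf Statistics.} Part (a) covers all tests between composite hypotheses,
with no separation condition. Part (b) loses nothing in accuracy and lets the
tolerance depend on $\sigma$, so adaptive and instance-dependent guarantees carry
over. It applies to $\deff(\lambda)$, to the level $\lambda$ that balances a learning
bound, or to a capacity exponent, over any class of spectra. Part (c) covers the
whole spectrum, or the whole path $\lambda\mapsto\deff(\lambda)$ in an $L^1$ or $L^2$
norm.

As an illustration, take any distribution on the unit sphere of $\R^d$. By
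\cite{dgpp}, $\wt O(\sqrt d/\eps^2)$ points distinguish $C=I/d$ from
$\|C-I/d\|_1\ge\eps$, in trace norm. By \cite{dks},
$\wt O(d^{2/3}/\eps^{4/3}+\sqrt d/\eps^2)$ points test whether $C$ is a multiple of a
projection.

The theorem also says where to look for lower bounds. Block diagonal kernel matrices
are the usual hard instances in this area, see e.g.\ \cite{fwy}. For the sample
complexity of a spectral test, no other construction can improve on them by more
than $\log^4m$.

\medskip\noindent
{\bf Computations.} CREST reads $\wt O(m^2)$ kernel entries for fixed $\eps$,
independently of the size of the dataset. Our guarantees concern samples and kernel
evaluations only. For an arbitrary $T$ the sum \eqref{eq:fpsi} has exponentially many
terms, and we do not claim a polynomial running time.

\section{Conclusions}
We showed that, up to logarithmic factors, a uniform subsample tells us as much
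about the spectrum of an arbitrary bounded kernel as it does about the sorted
probabilities of a discrete distribution. Two questions remain open: (a) whether the
logarithms can be replaced by a constant, as Lemma~\ref{lm:lin} does for statistics
linear in the fingerprint; (b) whether an efficient species procedure always yields
an efficient kernel procedure.

\appendix
\section{Theoretical Analysis for Algorithm~\ref{alg}}
Theorem~\ref{thm:var} bounds the fluctuations of an arbitrary symmetric function of
$z$. Section~\ref{sec:rare} deals with rare species, and Section~\ref{sec:final}
derives Theorem~\ref{thm:main}.

\subsection{Notation}
The letters $c,c'$ denote positive universal constants that may change from line to
line. The transpose ${}^\top$ involves no conjugation. Until the last step of
Section~\ref{sec:final}, the points are vectors in the unit ball of $\R^d$ and the
kernel is linear. Fix $\mu\ge3$ and an integer $L\ge\log(d\mu)$. Put $\Lambda=\mu\rho$
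and choose coordinates so that
\[
A=\int xx^\top d\Lambda(x)=\diag(u_1,\dots,u_d),\qquad u_j=\mu\sigma_j\in[0,\mu].
\]
Let $(t_i,x_i)$ be a Poisson process of intensity $B\,dt\,d\Lambda$ on
$[0,1]\times\R^d$, with independent weights $\xi_i$, and set
\[
M_t=(1-t)A+\sum_{t_i\le t}\xi_ix_ix_i^\top .
\]
Then $M_0=A$, and $M_1$ has the same nonzero eigenvalues as $\diag(\xi)\wh K$. We
write $z(M)$ for the eigenvalues of $M$.

Let $Z_1,\dots,Z_d$ be independent standard complex Gaussians, so that the monomials
$\prod_jZ_j^{\alpha_j}/\sqrt{\alpha_j!}$ are orthonormal. For entire $f$ define
\[
w_j=\sqrt{\max(u_j,1)},\qquad \|f\|_u^2=\E\,|f(u_1+w_1Z_1,\dots,u_d+w_dZ_d)|^2 .
\]

\subsection{Preliminary results}
We use three published results.
\begin{itemize}
\item[(P1)] \cite{tropp} Let $X_k$ be a $d\times d$ matrix martingale started at $0$,
with increments of norm at most $R$ and with predictable row and column variations of
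norm at most $v$. Then
$\PP(\sup_k\|X_k\|\ge a)\le2d\exp\big(-\frac{a^2/2}{v+Ra/3}\big)$.
\item[(P2)] \cite{lp} Let $F$ be a square integrable function of a Poisson process of
intensity $\nu$, and let $D_xF$ be its increment when a point $x$ is added. Then
$\Var F=\sum_{r\ge1}\frac1{r!}\int|\E D_{x_1}\cdots D_{x_r}F|^2d\nu^r$. In particular,
if $g$ is bounded and $G=\sum_kg(k)\pi_k$, then
\begin{equation}\label{eq:charlier}
\Var g(\Poi(u))=\sum_{k\ge1}u^k|G^{(k)}(u)|^2/k! .
\end{equation}
\item[(P3)] \cite{roos} Consider independent random vectors, the $j$-th of which
equals the basis vector $e_k$ with probability $p_{jk}$ and is zero otherwise. Their
sum is within total variation $c\sum_k(\sum_jp_{jk}^2/\sum_jp_{jk})$ of the vector of
independent Poisson variables with the same means.
\end{itemize}

\begin{lemma}\label{lm:mart}
If $\Psi$ is holomorphic near $\{M+\xi xx^\top:|\xi|\le2/B,\ \|x\|\le1\}$, then the
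generator of $M_t$ annihilates $\Psi$ at $M$. If $\Psi$ is entire with at most
exponential growth, then $\E\Psi(M_1)=\Psi(A)$.
\end{lemma}
\begin{proof}
By \eqref{eq:xi} and Taylor's formula,
\begin{equation}\label{eq:add}
\E_\xi\Psi(M+\xi xx^\top)-\Psi(M)=B^{-1}\partial_{xx^\top}\Psi(M).
\end{equation}
Integrating against $B\,d\Lambda$ gives $\partial_A\Psi(M)$, which cancels the drift.
The second claim follows because $\sup_t\|M_t\|$ has all exponential moments.
\end{proof}

\subsection{Analytic decomposition}
Let $\gamma$ be the positively oriented boundary of
$\{a+ib:-1\le a\le2\mu,\ b^2\le a+2\}$. For $\zeta\in\gamma$ put
\[
h=\sqrt{\re\zeta+2}\ge1,\qquad S=S(\zeta)=\diag(|\zeta-u_j|^{-1/2}),\qquad
\|X\|_\gamma=\sup_{\zeta\in\gamma}\|SXS\|.
\]
On each side of $\gamma$ one checks that $|\zeta-u_j|\ge h$. Hence
$u_j\le h^2+|\zeta-u_j|\le2h|\zeta-u_j|$. Using also
$|\zeta-u_j|\ge\max(1,|\re\zeta-u_j|)$, we get
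\begin{equation}\label{eq:S}
\|S\|^2\le1/h,\qquad \|SAS\|\le2h,\qquad \int_\gamma S^2|d\zeta|\preceq cL\,I .
\end{equation}

Suppose $\|M-A\|_\gamma<\delta\le1/2$. Then $\zeta-M=S^{-1}(U-S(M-A)S)S^{-1}$ with $U$
diagonal and unitary, so
\begin{equation}\label{eq:R}
R(\zeta):=(\zeta-M)^{-1}=SQS,\qquad \|Q\|\le2,\qquad \|Q-U^{-1}\|\le2\delta .
\end{equation}
This holds along the segment from $A$ to $M$, so all eigenvalues of $M$ lie inside
$\gamma$.

Fix an integer $p\ge1$. For $j\le d$ and $0\le k\le p$ define
\[
\varphi_{jk}(\zeta)=\frac{(2y)^k}{\sqrt{k!}}\,e^{-3y^2},\qquad y=\frac{\zeta-u_j}{w_j}.
\]
On $\gamma$, $y=a+ib$ satisfies $b^2\le3+|a|$. Therefore
\begin{equation}\label{eq:phi}
\sum_k|\varphi_{jk}(\zeta)|^2\le e^{4|y|^2-6\re y^2}=e^{-2a^2+10b^2}\le c .
\end{equation}
Let $W(M)$ be the $d\times d$ matrix with rows $e_j^\top\varphi_{j0}(M)$. Let $E(M)$ be
the $dp\times d$ matrix with rows $e_j^\top\varphi_{jk}(M)$, $1\le k\le p$. Then
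$W(A)=I$ and $E(A)=0$. By Cauchy's formula,
\begin{equation}\label{eq:WE}
\begin{pmatrix}W\\E\end{pmatrix}=\frac1{2\pi i}\int_\gamma H(\zeta)R(\zeta)\,d\zeta,
\qquad H(\zeta)e_j=\sum_{k=0}^p\varphi_{jk}(\zeta)e_{jk},\qquad\|H\|\le c .
\end{equation}

\begin{lemma}\label{lm:Y}
There is a universal $c_0>0$ such that, with $\delta=c_0/L$, on the ball
$\|M-A\|_\gamma<\delta$ we have $\|W^{-1}\|\le2$, and $Y:=EW^{-1}$ is holomorphic with
$\|Y\|\le1/2$.
\end{lemma}
\begin{proof}
Let $a=(a_j)_{j\le d}$, with $a_j\in\C^{p+1}$, and $b\in\C^d$ be unit vectors. By
\eqref{eq:phi}, $\|SH^*a\|^2\le c\sum_j\|a_j\|^2/|\zeta-u_j|$. By \eqref{eq:R}, the
Cauchy--Schwarz inequality and \eqref{eq:S}, the difference between \eqref{eq:WE} at
$M$ and at $A$, tested against $a$ and $b$, is at most
$c\delta\int_\gamma\|SH^*a\|\|Sb\||d\zeta|\le c'\delta L$. Take $c_0$ so that this is
at most $1/4$.
\end{proof}

We now encode a polynomial as a vector. Let $\cF=(\C^{p+1})^{\otimes d}$, with basis
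indexed by $\alpha\in\{0,\dots,p\}^d$. For $k\ge1$ let $b_{jk}$ act on the $j$-th
factor as $2^{-k}e_0e_k^\top$. These operators commute, since the product of two of
them with the same $j$ is zero. Let $\bb$ be the $d\times dp$ matrix whose entry in row
$j$ and column $(j,k)$ is $b_{jk}$, all other entries being zero.

Let $f$ be a symmetric polynomial of degree at most $p$, and expand it as
\[
f(z)=\sum_\alpha v_\alpha\prod_j\frac1{\sqrt{\alpha_j!}}
\Big(\frac{z_j-u_j}{w_j}\Big)^{\alpha_j},\qquad \sum_\alpha|v_\alpha|^2=\|f\|_u^2 .
\]
For a $dp\times d$ matrix $Y$ define
\[
\tau(Y)=\det(I+\bb Y)\,v\in\cF,
\]
where the determinant is taken in the commutative algebra generated by the $b_{jk}$
and the identity. The next lemma is the only place where the symmetry of $f$ is used.

\begin{lemma}\label{lm:det}
If $W(M)$ is invertible, the coordinate $\alpha=0$ of $\tau(Y(M))$ equals $f(z(M))$.
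\end{lemma}
\begin{proof}
Let $D_\alpha$ be the determinant with rows $e_j^\top\varphi_{j\alpha_j}(M)$. Expand
$\det(I+\bb Y)=\det(W+\bb E)/\det W$ by rows. The coordinate in question is then
$\sum_\alpha v_\alpha2^{-|\alpha|}D_\alpha/D_0$. By density we may assume
$M=P\diag(z)P^{-1}$, in which case
\[
D_\alpha=\frac1{\det P}\sum_{\varsigma\in\mathfrak S_d}\operatorname{sgn}(\varsigma)
\prod_jP_{j\varsigma(j)}\,\varphi_{j\alpha_j}(z_{\varsigma(j)}).
\]
For each permutation $\varsigma$,
\[
\sum_\alpha v_\alpha2^{-|\alpha|}\prod_j\varphi_{j\alpha_j}(z_{\varsigma(j)})
=f(z_{\varsigma(1)},\dots,z_{\varsigma(d)})\prod_j\varphi_{j0}(z_{\varsigma(j)}).
\]
Since $f$ is symmetric, $\sum_\alpha v_\alpha2^{-|\alpha|}D_\alpha=f(z)D_0$.
\end{proof}

\subsection{Variance of symmetric functions}
For $s\in[1/2,1]$ equip $\cF$ with the Hilbert norm
\[
\|\tau\|_s^2=\sum_\alpha s^{\#\{j:\alpha_j\ne0\}}|\tau_\alpha|^2 .
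\]
Arrays of vectors get the corresponding Hilbert sum norm. Directly from the
definitions, $\|b_{jk}\|^2\le4^{-k}/s$ and
\begin{equation}\label{eq:number}
\sum_{j,k}\|b_{jk}\tau\|_s^2\le\partial_s\|\tau\|_s^2 ,
\end{equation}
where the derivative acts on the norm only. Thus $\bb:\cF^{dp}\to\cF^d$ has norm at
most one. For $\|Y\|\le1/2$ it follows that
\[
\cG(Y)=(I+\bb Y)^{-1}\bb\qquad\text{satisfies}\qquad\|\cG(Y)\|\le2 .
\]
Let $\Gamma(Y)$ be the $d\times dp$ array obtained by applying each entry of $\cG(Y)$
to $\tau=\tau(Y)$. Its column $(j,k)$ is $(I+\bb Y)^{-1}(e_j\otimes b_{jk}\tau)$, so
\eqref{eq:number} gives
\begin{equation}\label{eq:Gamma}
\|\Gamma(Y)\|_s^2\le4\,\partial_s\|\tau\|_s^2 .
\end{equation}

\begin{lemma}\label{lm:step}
Let $\|Y\|,\|Y+\Delta\|\le1/2$, where $\Delta=\int_\gamma a(\zeta)q(\zeta)^\top|d\zeta|$
with $a(\zeta)\in\C^{dp}$, $q(\zeta)\in\C^d$ and $\int_\gamma\|a\|\|q\||d\zeta|\le1$.
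Then
\[
\|\tau(Y+\Delta)-\tau(Y)\|_s\le3e^2J,\qquad
J:=\int_\gamma\|a\|\,\|q^\top\Gamma(Y)\|_s\,|d\zeta| .
\]
\end{lemma}
\begin{proof}
Put $\cG_t=\cG(Y+t\Delta)$ and
$\kappa_t=\tr(\cG_t\Delta)=\int q^\top\cG_ta\,|d\zeta|$. These are operators on $\cF$ of
norm at most $2$, and they commute with one another. By Jacobi's formula,
\[
\frac d{dt}\tau(Y+t\Delta)=\kappa_t\,\tau(Y+t\Delta)
=\exp\Big(\int_0^t\kappa_{t'}dt'\Big)\kappa_t\,\tau(Y).
\]
It remains to show $\|\kappa_t\tau(Y)\|_s\le3J$. From
$\cG_t=\cG_0-t\,\cG_t\Delta\cG_0$, with $\Gamma=\Gamma(Y)$,
\[
\kappa_t\tau(Y)=\int q^\top\Gamma a\,|d\zeta|
-t\iint\big(q(\zeta)^\top\cG_ta(\zeta')\big)\big(q(\zeta')^\top\Gamma a(\zeta)\big)
|d\zeta||d\zeta'| .
\]
The first term has norm at most $J$, and the second at most $2J$.
\end{proof}

\begin{lemma}\label{lm:qv}
Let $B\ge cL$ and $\|M-A\|_\gamma<\delta/2$. Write $\tau=\tau(Y(M))$, and let
$\tau_{x,\xi}$ be the same vector at $M+\xi xx^\top$, with $|\xi|=2/B$. Then
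\[
B\int\|\tau_{x,\xi}-\tau\|_s^2\,d\Lambda(x)\le\frac{cL^2}B\,\partial_s\|\tau\|_s^2 .
\]
\end{lemma}
\begin{proof}
Since $\|xx^\top\|_\gamma\le1$, the matrix $M'=M+\xi xx^\top$ is in the ball of
Lemma~\ref{lm:Y}. Denote its quantities by primes. We have
\[
R'-R=\xi R'xx^\top R,\qquad Y'-Y=\big(E'-E-Y'(W'-W)\big)W^{-1}.
\]
By \eqref{eq:WE} and \eqref{eq:R}, $Y'-Y$ has the form required in
Lemma~\ref{lm:step}, with
\[
q^\top=x^\top RW^{-1},\qquad \|q\|\le4h^{-1/2}\|Sx\|,\qquad
\|a\|\le c|\xi|\|R'x\|\le2c|\xi|h^{-1/2}\|Sx\| .
\]
By \eqref{eq:S}, $\int\|a\|\|q\||d\zeta|\le c|\xi|L\le1$.

The array $\Gamma_1=W^{-1}\Gamma(Y)$ does not depend on $x$. By Cauchy--Schwarz and
\eqref{eq:S},
\[
J^2\le c|\xi|^2L\int_\gamma h^{-1}\|x^\top R\,\Gamma_1\|_s^2\,|d\zeta| .
\]
The right side is quadratic in $x$, and
\[
\int\|x^\top R\,\Gamma_1\|_s^2\,d\Lambda(x)=\|A^{1/2}SQS\,\Gamma_1\|_s^2
\le8h\|S\Gamma_1\|_s^2 .
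\]
Integrating over $\gamma$ with \eqref{eq:S} gives
$\int J^2d\Lambda\le c|\xi|^2L^2\|\Gamma(Y)\|_s^2$. We conclude by
Lemma~\ref{lm:step} and \eqref{eq:Gamma}.
\end{proof}

\begin{theorem}\label{thm:var}
If $B\ge cL^3$, there is an event $\Omega$ with $\PP(\Omega)\ge1-e^{-L}$ such that, for
every symmetric entire $f$ of at most exponential growth,
\[
\E\big[\,|f(z(M_1))-f(u)|^2\,\mathbf 1_\Omega\big]\le\frac{cL^2}B\,\|f\|_u^2 .
\]
The same holds for $f$ with values in a separable Hilbert space.
\end{theorem}
\begin{proof}
{\bf The event.} Let $\Omega=\{\sup_{t\le1}\|M_t-A\|_\gamma<\delta/2\}$. For fixed
$\zeta$, the martingale $S(M_t-A)S$ has jumps of norm at most $2/B$. By \eqref{eq:S},
both its predictable variations have norm at most
\[
\frac4B\Big\|\int\|Sx\|^2\,Sxx^\top S\,d\Lambda\Big\|\le\frac4B\cdot\frac1h\cdot2h
=\frac8B .
\]
Split $[0,1]$ into short intervals, keep the first point in each, apply (P1), and let
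the mesh tend to zero. This gives
\[
\PP\big(\sup_t\|S(M_t-A)S\|\ge\delta/5\big)\le2d\,e^{-c'B\delta^2}.
\]
If $\zeta,\zeta'\in\gamma$ and $|\zeta-\zeta'|\le1$, then
$S(\zeta)^2\preceq2S(\zeta')^2$, so
$\|S(\zeta)XS(\zeta)\|\le2\|S(\zeta')XS(\zeta')\|$ for every $X$. A union bound over a
$1$-net of $\gamma$, of size $c\mu$, yields $\PP(\Omega^c)\le e^{-L}$ for $B\ge cL^3$.

{\bf The martingale.} First let $f$ be a polynomial. Let $t^*$ be the first time at
which $\|M_t-A\|_\gamma\ge\delta/2$, or $t^*=1$ if there is none. By
Lemmas~\ref{lm:mart} and \ref{lm:Y}, $\tau_t=\tau(Y(M_{t\wedge t^*}))$ is a bounded
martingale with $\tau_0=v$. Put
\[
s(t)=1-t/2,\qquad \mathcal N_t=\partial_s\|\tau_t\|_s^2\big|_{s=s(t)},\qquad
\vartheta=cL^2/B\le1/4,
\]
with the constant of Lemma~\ref{lm:qv}. That lemma and Dynkin's formula give
\[
0\le\E\|\tau_{t^*}\|^2_{s(t^*)}\le\|v\|_1^2
+\Big(\vartheta-\frac12\Big)\E\int_0^{t^*}\mathcal N_t\,dt ,
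\]
where $\|v\|_1^2=\|f\|_u^2$ is the squared norm at $s=1$. Hence
$\E\int_0^{t^*}\mathcal N_t\,dt\le4\|f\|_u^2$.

By Lemma~\ref{lm:det}, $f(z(M_{t\wedge t^*}))$ is the coordinate $\alpha=0$ of
$\tau_t$, and this coordinate has weight one in every norm $\|\cdot\|_s$. Applying
Lemma~\ref{lm:qv} to its quadratic variation,
\[
\E|f(z(M_{t^*}))-f(u)|^2\le\vartheta\,\E\int_0^{t^*}\mathcal N_t\,dt
\le4\vartheta\|f\|_u^2 .
\]
On $\Omega$ we have $t^*=1$, which proves the claim for polynomials. No constant
depends on the degree $p$.

{\bf General $f$.} If $|f(z)|\le ae^{a\|z\|}$, Cauchy's estimate bounds its homogeneous
part of degree $k$ by $2^{-k}ae^{2a\|z\|}$. So its Taylor polynomials at $0$, which are
symmetric, converge pointwise and in $\|\cdot\|_u$. Fatou's lemma concludes. For vector
valued $f$, sum over an orthonormal basis.
\end{proof}

\subsection{Rare species}\label{sec:rare}
Theorem~\ref{thm:var} measures $f$ with the widths $w_j\ge1$, whereas a Poisson count
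fluctuates only by $\sqrt{u_j}$. The next lemma shows that this is harmless for
statistics that ignore small counts.

\begin{lemma}\label{lm:flat}
For every $\psi$, the function \eqref{eq:fpsi} on $\C^d$ satisfies
$\|f_\psi\|_u^2\le(1+ce^{-L})^d\le c'$.
\end{lemma}
\begin{proof}
Let $g$ be bounded and constant on $\{0,\dots,L\}$, and let $G=\sum_kg(k)\pi_k$. We
claim that there is a positive measure $\nu_j$ on the integers, independent of $g$ and
of mass at most $1+ce^{-L}$, with
\[
\E|G(u_j+w_jZ_j)|^2\le\int|g|^2d\nu_j .
\]
If $u_j\ge1$, then \eqref{eq:charlier} gives equality with $\nu_j=\Poi(u_j)$.

Let $u_j<1$ and $N'\sim\Poi(2)$. By Cauchy--Schwarz,
\[
|G(z)-g(0)|^2\le\E|g(N')-g(0)|^2\sum_k\frac{|\pi_k(z)|^2}{\pi_k(2)}
=\E|g(N')-g(0)|^2\,e^{|z-2|^2/2},
\]
and $\E\,e^{|u_j+Z_j-2|^2/2}=2e^{(2-u_j)^2}\le2e^4$. Since $G(u_j+Z_j)$ has mean
$G(u_j)$,
\[
\E|G(u_j+Z_j)|^2\le\E|g(\Poi(u_j))|^2
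+4e^4\,\E\big[(|g(N')|^2+|g(0)|^2)\mathbf 1_{N'>L}\big].
\]
The claim follows from $\PP(N'>L)\le ce^{-L}$.

The function $T_\psi$ is constant on $\{0,\dots,L\}$ in each coordinate. Applying the
claim one coordinate at a time gives
$\|f_\psi\|_u^2\le\int\|T_\psi\|^2\,d\nu_1\cdots d\nu_d$. Finally $\|T_\psi\|\le1$ and
$d\le e^L$.
\end{proof}

From now on $\beta=4L/\eps$ and $\mu=\beta m$. Let $\phi_k=\sum_jG_k(u_j)$. These
numbers are positive unless $C=0$, a case we may ignore.

\begin{lemma}\label{lm:poi}
For every $\psi\in\R_+^L$,
\[
\|f_\psi(u)-\bar T(\sigma)\|\le c\eps+c\mu e^{-L}
+2\Big(\sum_{k\le L}\frac{(\psi_k-\phi_k)^2}{\phi_k}\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $N_j\sim\Poi(u_j)$ be independent, and let $N_j'$ be obtained by keeping each
occurrence with probability $1/\beta$. The fingerprint $\Phi$ of $(N_j')$ has law
$P_{m,\sigma}$. Let $\Phi^+$ be the part of it that comes from species with $N_j>L$.
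Then $f_\psi(u)=\E\,T(\Phi^++\Poi(\psi))$ and $\E(\Phi-\Phi^+)=\phi$.

By the formula for the Hellinger affinity of Poisson laws,
\[
\TV(\Poi(\psi),\Poi(\phi))^2\le\sum_k(\sqrt{\psi_k}-\sqrt{\phi_k})^2
\le\sum_k(\psi_k-\phi_k)^2/\phi_k .
\]
It remains to compare $\Phi$ with $\Phi^++\Poi(\phi)$.

At most $\mu$ species have $u_j>4L$, and for each of them $\PP(N_j\le L)\le e^{-L}$. At
a cost $2\mu e^{-L}$ in total variation, they contribute identically to $\Phi$ and
$\Phi^+$, and nothing to $\phi$. We may therefore discard them.

The other species have $u_j/\beta\le\eps$, so $\PP(N_j'=k)\le\eps^k$. By (P3), $\Phi$ is
within $c\eps$ of $\Poi(\E\Phi^++\phi)$, and $\Phi^+$ is within $c\eps$ of
$\Poi(\E\Phi^+)$. This proves the lemma.
\end{proof}

So $\phi_k$ must be estimated to within a fraction of $\sqrt{\phi_k}$, even when it is
very small. This is why line 3 of the algorithm averages over the weights.

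\begin{lemma}\label{lm:lin}
Let $g$ be real and bounded with $g(0)=0$, let $G=\sum_kg(k)\pi_k$, and let
$\wh G=\E_\xi\tr G(M_1)$. If $B\ge4$, then
\[
\E\wh G=\sum_jG(u_j),\qquad \Var\wh G\le\frac4B\sum_j\Var g(\Poi(u_j)).
\]
\end{lemma}
\begin{proof}
The statistic is real because $\xi$ and $\bar\xi$ have the same law. Its mean is given
by Lemma~\ref{lm:mart}. By (P2), \eqref{eq:add} and Lemma~\ref{lm:mart},
\[
\Var\wh G=\sum_{r\ge1}\frac{B^{-r}}{r!}\|J_r\|^2_{L^2(\Lambda^r)},\qquad
J_r=\partial_{x_1x_1^\top}\cdots\partial_{x_rx_r^\top}\tr G(A).
\]
Put $V_k=\sum_ju_j^kG^{(k)}(u_j)^2/k!$. By \eqref{eq:charlier},
$V:=\sum_{k\ge1}V_k=\sum_j\Var g(\Poi(u_j))$. Since
$\sum_rr2^{r-1}B^{-r}\le4/B$, it is enough to prove
\begin{equation}\label{eq:goal}
\|J_r\|^2/r!\le r2^{r-1}V .
\end{equation}
We may drop the coordinates with $u_j=0$. For $r=1$, $J_1=\sum_jx(j)^2G'(u_j)$, and
Cauchy--Schwarz gives $\|J_1\|^2\le V_1$.

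Let $r\ge2$. Checking on monomials $G$ shows that $J_r$ is the sum, over the $(r-1)!$
cyclic orders of its arguments, of
\[
F(x_1,\dots,x_r)=\sum_{j_1,\dots,j_r}G'[u_{j_1},\dots,u_{j_r}]
\prod_{a=1}^rx_a(j_a)\,x_{a+1}(j_a),\qquad x_{r+1}=x_1,
\]
where brackets denote divided differences. Fix $\omega>0$ and let $D_j$ be the disc of
center $u_j$ and radius $\omega\sqrt{u_j}$. Write the divided difference as the integral
of $G'(\zeta)/\big(2\pi i\prod_a(\zeta-u_{j_a})\big)$ over the boundary of
$\bigcup_aD_{j_a}$. Up to finitely many points, this boundary is the disjoint union over
$a$ of the parts of $\partial D_{j_a}$ that avoid the closed discs $D_{j_b}$, $b<a$, and
the open discs $D_{j_b}$, $b>a$. Each of these conditions involves a single index $j_b$.
Therefore $F=\sum_aF_a$ with
\[
F_a=\sum_jx_a(j)\,x_{a+1}(j)\;\E_\theta\Big[G'(\zeta_j)
\prod_{b\ne a}x_b^\top R_{ab}(\zeta_j)\,x_{b+1}\Big],\qquad
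\zeta_j=u_j+\omega\sqrt{u_j}\,e^{i\theta}.
\]
Here $\theta$ is uniform and $R_{ab}(\zeta)$ is diagonal. Its $l$-th entry is $0$ or
$(\zeta-u_l)^{-1}$, and has modulus at most $1/(\omega\sqrt{u_l})$.

By Cauchy--Schwarz and $\|x_a\|\le1$,
\[
|F_a|^2\le\sum_jx_{a+1}(j)^2\;\E_\theta\Big[|G'(\zeta_j)|^2
\prod_{b\ne a}|x_b^\top R_{ab}(\zeta_j)x_{b+1}|^2\Big].
\]
The cycle has become a path. Integrate $x_a,x_{a-1},\dots$ in cyclic order, using
$\int|y^\top R_{ab}x|^2d\Lambda(x)\le\omega^{-2}$ for $\|y\|\le1$. The last variable
$x_{a+1}$ contributes $u_j$. By Parseval's identity,
\[
\|F_a\|^2\le\omega^{-2(r-1)}\sum_ju_j\,\E_\theta|G'(\zeta_j)|^2
=\sum_{k\ge1}\frac{k\,\omega^{2(k-r)}}{(k-1)!}V_k .
\]
Now $\|J_r\|\le r!\max_a\|F_a\|$. Choose $\omega^2=(r-1)/2$, and note that $(r-1)^i/i!$
is largest at $i=r-1$. This gives $\|J_r\|^2/r!\le r2^r\sum_kk2^{-k}V_k$, which implies
\eqref{eq:goal}.
\end{proof}

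\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}
It is enough to obtain error $c\eps$ and then rescale $\eps$. Since there are countably
many fingerprints, we may assume that the range of $T$ lies in a separable space.

\medskip\noindent
{\bf Polynomial dimension.} Suppose $d\le2(m^2/\eps)^4$. Choose $c_1$ so that
$L\ge\log(d\mu)$ and $\mu e^{-L}\le\eps$, and $c_2\ge4$ so that
Theorem~\ref{thm:var} applies. Since $0\le g_k\le1$, we have
$\sum_j\Var g_k(\Poi(u_j))\le\phi_k$. Lemma~\ref{lm:lin} then gives
\[
\E\sum_{k\le L}(\psi_k-\phi_k)^2/\phi_k\le4L/B\le\eps^2 ,
\]
and so $\E\|f_\psi(u)-\bar T(\sigma)\|\le c\eps$ by Lemma~\ref{lm:poi}.

The vector $\psi$ is independent of $z$, and
$\|f_\psi(z)\|\le\exp(2\sum_j|z_j|)$. Conditionally on $\psi$,
Theorem~\ref{thm:var} and Lemma~\ref{lm:flat} give
\[
\E\big[\|f_\psi(z)-f_\psi(u)\|^2\mathbf 1_\Omega\big]\le cL^2/B\le c\eps^2 .
\]
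As $f_\psi(u)$ is real and lies in the unit ball, the final projection does not increase
this error. Off $\Omega$, the error of $\wh T$ is at most $2$. Hence
$\E\|\wh T-\bar T(\sigma)\|\le c\eps$.

If the two samples together need more than $4B\mu$ points, we output $0$. By Chebyshev's
inequality this has probability at most $1/(2B\mu)\le\eps$. The sample size is thus at
most $4B\mu=16c_2\,mL^4/\eps^3$.

\medskip\noindent
{\bf Arbitrary dimension.} Let $d=\lceil(m^2/\eps)^4\rceil$. Let $\Pi$ map the feature
space to $\R^d$, with coordinates given by $d$ independent isonormal Gaussian processes
divided by $\sqrt d$. The projected sample can be generated from the joint kernel matrix
of all the points, by drawing $d$ Gaussian vectors with that covariance. Conditionally on
$\Pi$, the vectors
\[
\wt x=\Pi K_x\,\mathbf 1\{\|\Pi K_x\|^2\le2\}
\]
are independent and identically distributed. Let $\wt\sigma$ be the spectrum of their
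second moment matrix. We run the algorithm on $\wt x/\sqrt2$, with $2m$ in place of $m$.
Since $P_{2m,\wt\sigma/2}=P_{m,\wt\sigma}$, it estimates $\bar T(\wt\sigma)$ within
$c\eps$.

It remains to compare $\wt\sigma$ with $\sigma$. Without the truncation, the nonzero
eigenvalues are those of the empirical covariance of $d$ independent $N(0,C)$ vectors.
Its mean square error is at most $2/d$, both in Hilbert--Schmidt norm and for the trace.
The truncation removes a positive operator of expected trace at most
$2\E(\|\Pi K_x\|^2-\|K_x\|^2)^2\le4/d$. By Weyl's inequality,
\[
\E\,\eta\le c/\sqrt d,\qquad
\eta:=\|\wt\sigma-\sigma\|_\infty+\Big|\sum_j(\wt\sigma_j-\sigma_j)\Big| .
\]
Let $j_0=\lceil d^{1/4}\rceil$. The first $j_0$ Poisson counts under $\sigma$ and
$\wt\sigma$ can be coupled at a cost $mj_0\eta$. The remaining counts are all at most one,
except with probability $cm^2/j_0$. Their totals are Poisson variables whose means differ
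by at most $mj_0\eta$. Hence
\[
\E\,\TV(P_{m,\sigma},P_{m,\wt\sigma})\le cm^2d^{-1/4}\le c\eps ,
\]
which completes the proof. \qed

\section{Theoretical Analysis for Testing and Estimation}
\subsection{Proof of Theorem~\ref{thm:equiv}}
A species sample of size $\Poi(10m)$ has at least $m$ elements with probability at least
$0.99$. From its fingerprint we can then simulate the kernel matrix of $m$ draws, by
picking $m$ occurrences in random order, and run the given procedure.

\medskip\noindent
{\bf Part (c).} Let $\chi$ be a feature map with
$\langle\chi(a),\chi(b)\rangle=e^{-D(a,b)/(10\eta)}$, and let $\wh\theta$ be the output of
the species procedure. Set $T(\Phi)=\E[\chi(\wh\theta)\mid\Phi]$, and $T(\Phi)=0$ if the
sample is too small. Then
\[
\langle\bar T(\sigma),\chi(\theta(\sigma))\rangle\ge0.74\,e^{-0.1}>0.66 ,
\]
whereas for every $a$ with $D(a,\theta(\sigma))>21\eta$,
\[
\langle\bar T(\sigma),\chi(a)\rangle\le0.25+e^{-2}<0.39 .
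\]
Apply Theorem~\ref{thm:main} with size $10m$ and $\eps=1/40$. With probability at least
$3/4$ we have $\|\wh T-\bar T(\sigma)\|\le0.1$. In that case any $a$ that maximizes
$\langle\wh T,\chi(a)\rangle$ up to $0.05$ is within $21\eta$ of $\theta(\sigma)$.

\medskip\noindent
{\bf Part (a).} This is part (c) for the discrete metric, with $\eta=1/22$.

\medskip\noindent
{\bf Part (b).} The median of a constant number of runs succeeds with probability $0.9$
and uses $m'\le cm$ draws. Replace it by its conditional median given the fingerprint.
The resulting estimator $\wh\theta$ succeeds with probability $0.8$ and takes at most
$2^{m'}$ values. Place these values in order at the leaves of a binary search tree of
depth at most $m'$.

For the threshold $t$ at each node, part (a) gives a kernel procedure that distinguishes
the spectra with $\PP(\wh\theta\le t)\ge0.8$ from those with $\PP(\wh\theta\le t)\le0.2$.
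A majority vote over $c\log m$ independent samples reduces its error probability to
$1/(8m')$. We use the same samples at all nodes and descend the tree according to the
answers.

The leaves in $I(\sigma)$ form a contiguous block, which carries at least $0.8$ of the law
of $\wh\theta$. The search ends in this block provided the answers are right at the nodes
where exactly one child meets the block. At such a node one of the two hypotheses holds.
Every such node is an ancestor of the first or the last leaf of the block, so there are at
most $2m'$ of them, and they do not depend on the data. A union bound gives success
probability at least $3/4$. \qed

\end{document}
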